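\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\loc}[1]{\lVert #1\rVert_{\mathrm{loc}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Finite-Family Quantum Prediction under Relative-Entropy Loss:
Risk $o(\log M)$ from $(\log M)^{o(1)}$ Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction of one unmeasured copy of a quantum state known to be one
of $M$ given density operators. The operators may be mixed and of any finite
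dimension, and the loss is quantum relative entropy. For commuting states,
$1/\eps$ observations give risk at most $\eps\log M$. For noncommuting states,
information can be locked against measurement, and existing dimension-free
methods use at least order $\log M$ copies. We prove that, for large $M$ and
$(\log M)^{-1/3}\le\eps\le1$, a collective measurement on
$\exp\bigl(O(\sqrt{\log\log M\cdot\log(2/\eps)})\bigr)$ copies has worst-case
risk at most $\eps\log M$. Under every prior, its outcome carries at least the
one-copy Holevo information minus $\eps\log M$. Thus locking of a fixed fraction
of $\log M$ nats is always undone by $(\log M)^{o(1)}$ copies. The proof rests on
an operator-norm localization inequality. The same inequality gives risk
$O((\log M)^{2-\beta}\log n/n)$ from $n\ge2$ copies, for large $M$ and an
absolute constant $\beta>0$. A lower bound of order $\log M\log n/n$ holds when
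$16^{n+1}\le M$. The upper and lower bounds do not match, and the measurements
are not claimed to be computationally efficient.
\end{abstract}

\section{Introduction}

A quantum source can sometimes be predicted long before it can be identified.
Suppose that a system of $q$ qubits is prepared in one of $2^{O(q)}$ known ways.
Learning its state to constant accuracy in trace distance may take order $q$
copies. A predictive state whose relative entropy from the true state is $o(q)$
is a weaker goal, but it already has vanishing excess logarithmic loss per
qubit. Classically, a bounded number of samples brings the loss per site below
any fixed level. It is natural to ask how many copies a quantum observer needs.

In this paper the unknown state is one of $M$ given density operators
$\rho_1,\dots,\rho_M$, about which nothing else is assumed. The observer measures
$n$ copies collectively and announces a state for one more copy. Without data,
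the uniform mixture has loss at most $\log M$. We ask how large $n$ must be to
reduce this to $\eps\log M$, uniformly in the family and in the dimension.

The classical answer belongs to the theory of prediction under Kullback--Leibler
loss \cite{Aitchison}. The chain rule bounds the cumulative risk of the Bayes
predictor by $\log M$, and averaging over time gives risk at most
$\log M/(n+1)$ \cite{YangBarron,Catoni}. Hence $1/\eps$ samples suffice for
every $M$.

For quantum systems, Tanaka and Komaki showed that the posterior mean is optimal
once the measurement is fixed \cite{TanakaKomaki}. Hayashi, Dasgupta, and Warsi
optimized the measurement exactly for Haar-distributed pure states \cite{HDW},
and analyzed a product measurement for that model in \cite{WDH}. Their
optimization uses the Haar tensor identity, and they list nonuniform priors and
mixed-state families among the extensions that need a replacement for it.

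For a general family the obstacle is locking. The chain rule controls Holevo
information, whereas a predictor needs measured data. There are ensembles whose
Holevo information is a constant fraction of $\log M$, although no measurement
on one copy yields more than $o(\log M)$ nats \cite{DHLST,HLSW,DFHL}. Enough
copies remove this obstacle, by state discrimination \cite{HarrowWinter},
hypothesis selection \cite{BO}, or the recent information-theoretic methods for
threshold search and shadow tomography \cite{COPW,JHL,GPSTW}. An accurate estimate
can then be regularized to control relative entropy \cite{FO}. For an arbitrary
family, however, these guarantees start at order $\log M$ copies, which is what
accurate estimation requires even classically. Prediction from far fewer copies
is known for structured models, such as Gibbs states of local Hamiltonians
\cite{RF}.

Our main contribution is that no structure is needed. For large $M$ and
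$(\log M)^{-1/3}\le\eps\le1$, Theorem~\ref{thm:main} attains worst-case risk
$\eps\log M$ with
\[
 n=\exp\Bigl(O\bigl(\sqrt{\log\log M\cdot\log(2/\eps)}\bigr)\Bigr)
\]
copies. This is $(\log M)^{o(1)}$ whenever $\eps=(\log M)^{-o(1)}$. We know of no
earlier bound for arbitrary families that is polynomially smaller than $\log M$,
even for pure states and fixed $\eps$. The theorem implies that this many copies
make the one-copy Holevo information accessible up to $\eps\log M$. It also
implies that $q$-qubit states prepared with $q\,\mathrm{polylog}(q)$ two-qubit
gates, at any depth, can be predicted to relative entropy $o(q)$ from $q^{o(1)}$
copies. In the large-sample regime, estimating and then regularizing gives risk
$O(\log M\log(nM)/n)$. For large $M$, Theorem~\ref{thm:subquadratic} lowers the
exponent of $\log M$ in this bound below two.

The proof replaces the search for a measurement by an inequality for positive
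operators indexed by the labels. Each observed copy acts on such an operator by
a positive map. We show that, if every state has small fidelity with the mean
state, then after few copies the operator norm is controlled by restrictions to
small sets of labels. By duality, there is a measurement that shortens the list
of candidates. The key observation is that discarding small eigenvalues after
each copy lets us insert a filter on that copy, chosen afterwards. The filter
restores the small-fidelity hypothesis on any given subset of labels. The
inequality can therefore be applied inside its own proof, and each application
replaces its constant by roughly a high root of that constant.

Section~\ref{sec:problem} sets up the problem and records two auxiliary
estimates. Section~\ref{sec:tools} proves the localization inequality.
Section~\ref{sec:prediction} builds the predictor, derives its consequences, and
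gives a lower bound. Section~\ref{sec:discussion} describes what remains open.

\section{Quantum Prediction for a Finite Family}
\label{sec:problem}

All Hilbert spaces are finite dimensional, and logarithms are natural. Unless a
dependence is indicated, constants in $O(\cdot)$ are absolute. ``Large $M$'' means
that $M$ exceeds an absolute constant. We write $A_+$ for the positive part of a
Hermitian operator $A$. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[t]
\centering
\caption{Main symbols.}
\label{tab:notation}
\begin{tabular}{lll}
\toprule
Symbol & Object & Definition\\
\midrule
$M$, $N$ & Size of the family & $N=\log M$\\
$D(\rho\Vert\sigma)$ & Loss & $\Tr\rho(\log\rho-\log\sigma)$\\
$F(\rho,\sigma)$ & Root fidelity & $\lVert\sqrt\rho\sqrt\sigma\rVert_1$\\
$h(\rho,\sigma)$ & Hellinger loss & $1-\Tr\sqrt\rho\sqrt\sigma$\\
$R_n^*(M)$ & Worst-case risk & Equation \eqref{eq:risk}\\
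$\Phi_\psi$ & Action of one copy & Equation \eqref{eq:Phi}\\
$\lVert T\rVert_U$, $\loc{T}$ & Local norms & Equation \eqref{eq:local}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Procedures and risk}

Let $\rho_1,\dots,\rho_M$ be states on $\cH$, not necessarily distinct. An
$n$-copy procedure consists of a POVM on $\cH^{\otimes n}$ and a state
$\hat\sigma=\sigma(X)$ for each outcome $X$. Both may depend on the family. We
write $\E_j$ for expectation when the input is $\rho_j^{\otimes n}$, and set
\begin{equation}
 R_n^*(M):=\sup_{\cH,\ \rho_1,\dots,\rho_M}\ \inf_{\text{procedures}}\
 \max_j\ \E_j D(\rho_j\Vert\hat\sigma).
 \label{eq:risk}
\end{equation}
This quantity is nonincreasing in $n$ and nondecreasing in $M$. By operator
monotonicity of the logarithm, $\rho\le e^L\sigma$ implies
$D(\rho\Vert\sigma)\le L$. In particular, $R_n^*(M)\le N$.

We use $F$ for arbitrary positive operators. It is monotone in each argument, and
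$F(AA^\dagger,BB^\dagger)=\lVert A^\dagger B\rVert_1$. The minimax theorem is
used only for bilinear functions on compact convex sets.

\subsection{Relative entropy from approximate domination}

Our predictor will satisfy $\rho\le e^L\sigma$ only up to a remainder of small
trace. The next lemma converts this into a bound on the loss. It combines the
distributions of Nussbaum and Szko{\l}a \cite{NS} with the classical comparison
between Kullback--Leibler and Hellinger losses \cite{BM}; see \cite{FO} for a
related quantum comparison.

\begin{lemma}[Loss under approximate domination]
\label{lem:loss}
Let $\rho,\sigma$ be states with $\rho\le e^{L_1}\sigma$ and
$\Tr(\rho-e^L\sigma)_+\le w$, where $0<w\le1/2$. For every $y\ge0$,
\begin{equation}
 D(\rho\Vert\sigma)\le 2(2+y)\,h(\rho,\sigma)+2e^{L-y}
 +2w\bigl(L_1+1+\log(1/w)\bigr).
 \label{eq:loss}
\end{equation}
\end{lemma}

\begin{proof}
Diagonalize $\rho=\sum_a r_a\ket{u_a}\bra{u_a}$ and
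$\sigma=\sum_b s_b\ket{v_b}\bra{v_b}$. Define probability distributions
\[
 P(a,b)=r_a|\langle u_a|v_b\rangle|^2,\qquad
 Q(a,b)=s_b|\langle u_a|v_b\rangle|^2,
\]
and put $Y=\log(P/Q)$ on the support of $P$. Then
\[
 D(\rho\Vert\sigma)=\sum\bigl(P\log(P/Q)-P+Q\bigr),\qquad
 2h(\rho,\sigma)=\sum(\sqrt P-\sqrt Q)^2.
\]
With $u=e^{-Y/2}$ we have $Y-1+e^{-Y}=(1-u)^2+2(u-1-\log u)$. The last bracket is
at most $(1-u)^2/2$ for $u\ge1$. For $u\le1$, expansion in powers of $1-u$ bounds
it by $(1-u)^2(1+Y)/2$. Hence
$Y-1+e^{-Y}\le(2+y)(1-u)^2+(Y-y)_+$. Summing, including the terms with $P=0$, gives
\begin{equation}
 D(\rho\Vert\sigma)\le2(2+y)\,h(\rho,\sigma)+\int_y^\infty P[Y>z]\,dz.
 \label{eq:tail}
\end{equation}

Let $\mathcal P_z$ be the Hilbert--Schmidt orthogonal projection onto the span of
the operators $\ket{v_b}\bra{u_a}$ with $r_a>e^zs_b$. Then
$P[Y>z]=\lVert\mathcal P_z\sqrt\rho\rVert_2^2$. For any contraction $B$,
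\[
 \lVert\mathcal P_z(\sqrt\sigma B)\rVert_2^2
 \le e^{-z}\sum_{a,b}r_a|\bra{v_b}B\ket{u_a}|^2\le e^{-z}.
\]
Put $\Delta=(\rho-e^L\sigma)_+$. Since $\rho\le e^L\sigma+\Delta$, Douglas
factorization \cite{Douglas} gives contractions $B_1,B_2$ with
$\sqrt\rho=e^{L/2}\sqrt\sigma B_1+\sqrt\Delta B_2$. Thus
$P[Y>z]\le2e^{L-z}+2w$. In the same way, $\rho\le e^{L_1}\sigma$ gives
$P[Y>z]\le e^{L_1-z}$. The integral in \eqref{eq:tail} is therefore at most
$2e^{L-y}+\int_0^\infty\min\{2w,e^{L_1-z}\}\,dz$, which proves \eqref{eq:loss}.
\end{proof}

\subsection{Estimation from many copies}

The following estimate is needed only in Theorem~\ref{thm:subquadratic}. It
applies the pretty good measurement \cite{HW} at a time when one more copy adds
little information, in the manner of the arguments in \cite{COPW,JHL}.

\begin{lemma}[Hellinger estimation]
\label{lem:hellinger}
For every $n$, some POVM on $n$ copies has an outcome
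$\hat\jmath\in\{1,\dots,M\}$ such that
$\E_j h(\rho_j,\rho_{\hat\jmath})\le N/(n+1)$ for all $j$.
\end{lemma}

\begin{proof}
By continuity we may assume that all states have full rank. By the minimax
theorem it suffices to bound the average loss under a given prior $p$. Put
$\omega_t=\sum_jp_j\rho_j^{\otimes t}$ and
$\chi_t=S(\omega_t)-t\sum_jp_jS(\rho_j)$, where $S$ is the von Neumann entropy.
Since $\chi_0=0$ and $\chi_{n+1}\le N$, some $t\le n$ satisfies
$\chi_{t+1}-\chi_t\le N/(n+1)$.

Measure $t$ copies with the effects
$p_j\omega_t^{-1/2}\rho_j^{\otimes t}\omega_t^{-1/2}$. Let
$W=\sum_jp_j\rho_j^{\otimes t}\otimes\sqrt{\rho_j}$ and $V=\omega_t\otimes I$. The
average of $1-h$ is $\Tr WV^{-1/2}WV^{-1/2}$. We use the inequality
$\Tr e^{A+B}\le\Tr(e^{A/2}e^{B/2})^2$ for Hermitian $A,B$ \cite{Araki}, followed by
the Gibbs variational principle:
\begin{align*}
 \log\Tr WV^{-1/2}WV^{-1/2}
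 &\ge\log\Tr\exp(2\log W-\log V)\\
 &\ge D(\omega_{t+1}\Vert V)-2D(\omega_{t+1}\Vert W).
\end{align*}
The first term equals $S(\omega_t)-S(\omega_{t+1})$. Joint convexity gives
$D(\omega_{t+1}\Vert W)\le-\frac12\sum_jp_jS(\rho_j)$. The average of $1-h$ is
therefore at least $e^{-(\chi_{t+1}-\chi_t)}\ge1-N/(n+1)$.
\end{proof}

\section{Localization Tools for Collective Measurements}
\label{sec:tools}

An integer $\Lambda\ge2$ is fixed throughout this section. It is the factor by
which we want to shorten a list of candidates.

\subsection{Families of vectors and local norms}

A \emph{vector family} is a finite nonempty collection
$\psi=(\psi_j)_{j\in\Omega}$ of vectors of norm at most one in
$\cH\otimes\cE$. The observer holds $\cH$, and $\cE$ is a purifying space. In this
section we write
\[
 \rho_j=\Tr_{\cE}\ket{\psi_j}\bra{\psi_j},\qquad
 \mu=\frac1{|\Omega|}\sum_{j\in\Omega}\rho_j,
\]
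and call $\mu$ the mean. The family is \emph{$\delta$-spread} if
$F(\rho_j,\mu)\le\delta$ for every $j\in\Omega$.

Define a contraction $V_\psi$ by $V_\psi\ket j=\ket j\otimes\psi_j$. Let
$\mathcal K$ be any auxiliary space. For $T\ge0$ on
$\mathbb C^\Omega\otimes\mathcal K\otimes\cE$, set
\begin{equation}
 \Phi_\psi(T):=V_\psi^\dagger(T\otimes I_{\cH})V_\psi.
 \label{eq:Phi}
\end{equation}
This is a positive operator on $\mathbb C^\Omega\otimes\mathcal K$, with $(j,j')$
block $\bra{\psi_j}T_{jj'}\otimes I_{\cH}\ket{\psi_{j'}}$. The map $\Phi_\psi$ is
positive and satisfies $\Phi_\psi(I)\le I$. If $T$ acts on several factors $\cE$,
each application of such a map removes one factor. The block formula shows that
maps acting on different factors commute, even for different vector families.

Call $U\subseteq\Omega$ \emph{small} if $|U|\le\lceil|\Omega|/\Lambda\rceil$. With
$P_U=\sum_{j\in U}\ket j\bra j$, define
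\begin{equation}
 \lVert T\rVert_U:=\lVert P_UTP_U\rVert,\qquad
 \loc{T}:=\max_{U\text{ small}}\lVert T\rVert_U.
 \label{eq:local}
\end{equation}
For every $T\ge0$ and every $U\subseteq\Omega$,
\begin{equation}
 \lVert\Phi_\psi(T)\rVert_U\le\lVert T\rVert_U,\qquad
 \lVert T\rVert\le\Lambda\loc{T}.
 \label{eq:basic}
\end{equation}
The first inequality holds because $V_\psi P_U=P_UV_\psi$. For the second,
partition $\Omega$ into at most $\Lambda$ small sets and write
$T=\sum_UT^{1/2}P_UT^{1/2}$.

Our aim is to remove almost all of the factor $\Lambda$ by applying $\Phi_\psi$ a
few times. The term \emph{operator-norm localization} for a bound of this form is
borrowed from coarse geometry \cite{CTWY}; we use no result from that theory.

\subsection{Gentle filters}

An operator $0\le K\le I$ on $\cH$ is \emph{gentle} for $\psi$ if its exceptional set
\[
 \Omega_K:=\{j\in\Omega:\lVert(I-K)\psi_j\rVert^2>\Lambda^{-3}\}
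\]
is small. We write $K\psi$ for the vector family $(K\psi_j)_{j\in\Omega}$.

A subfamily of a spread family need not be spread, since its members may share a
common component. The next lemma removes that component by a gentle filter. Its
construction is the geometric-mean form \cite{RLD} of the smoothing operator of
Datta and Renner \cite{DR}.

\begin{lemma}[Gentle change of the mean]
\label{lem:filter}
Let $\psi$ have mean $\mu$, and let $\tau\ge0$ satisfy $\Tr\tau\le1$. There is an
operator $K$, gentle for $\psi$, such that
\begin{equation}
 F(K\rho K,K\tau K)\le\Lambda^2F(\rho,\mu)\qquad\text{for every }\rho\ge0.
 \label{eq:filter}
\end{equation}
In particular, if $\psi$ is $\delta$-spread and $\emptyset\ne U\subseteq\Omega$,
then $(K\psi_j)_{j\in U}$ is $\Lambda^2\delta$-spread for some $K$ gentle for $\psi$.
\end{lemma}

\begin{proof}
Put $B=\Lambda^4\mu+\tau$. On the support of $B$ define
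\[
 G=B^{-1/2}\bigl(B^{1/2}\Lambda^4\mu B^{1/2}\bigr)^{1/2}B^{-1/2},
\]
and let $G$ vanish on $\ker B$. Then $GBG=\Lambda^4\mu$. Since
$B^{1/2}\Lambda^4\mu B^{1/2}\le B^2$, operator monotonicity of the square root
gives $0\le G\le I$. Set $K=G^{1/2}$. From $(I-K)^2\le I-G^2$ we obtain
\[
 \frac{\Lambda^4}{|\Omega|}\sum_j\lVert(I-K)\psi_j\rVert^2
 =\Lambda^4\Tr(I-K)^2\mu\le\Tr(I-G^2)B=\Tr\tau\le1.
\]
Markov's inequality gives $|\Omega_K|\le|\Omega|/\Lambda$. Moreover,
$G\tau G\le\Lambda^4\mu$, so
\[
 F(K\rho K,K\tau K)=\lVert\sqrt\rho\,G\sqrt\tau\rVert_1
 =F(\rho,G\tau G)\le\Lambda^2F(\rho,\mu).
\]
For the last assertion take $\tau=|U|^{-1}\sum_{j\in U}\rho_j$. The filtered
subfamily then has mean $K\tau K$.
\end{proof}

\subsection{Spectral cutoff}

In the following lemma, one operator $T'$ works for all gentle filters at once.

\begin{lemma}[A cutoff inserts every gentle filter]
\label{lem:cutoff}
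Let $\nu,g\ge1$ and $\theta=4\nu g\le\Lambda$. Let $T\ge0$ satisfy
$\loc{T}\le1$, and put
\[
 Z=\Phi_\psi(T),\qquad T'=Z\,\mathbf 1_{[\theta,\infty)}(Z).
\]
Then $T'\le Z\le T'+\theta I$, and every $K$ gentle for $\psi$ satisfies
\begin{equation}
 T'\le\Bigl(1+\frac1\nu\Bigr)\Phi_{K\psi}(T)+\frac1{\nu g^2}\,\Phi_\psi(T).
 \label{eq:cutoff}
\end{equation}
\end{lemma}

\begin{proof}
The first assertion is immediate. Put $B=T^{1/2}V_\psi$, so that $Z=B^\dagger B$.
Since $K$ acts on $\cH$, it commutes with $T$, and
$B^\dagger K^2B=\Phi_{K\psi}(T)$. Let $G=Z^{-1/2}\mathbf 1_{[\theta,\infty)}(Z)$.
Functional calculus gives
\[
 T'^{1/2}=GB^\dagger B,\qquad \lVert BG\rVert\le1,\qquad
 \lVert G\rVert\le1,\qquad G^2\le\theta^{-2}Z.
\]

We claim that $\lVert(I-K)BG\rVert\le2/\theta$. Let $P=P_{\Omega_K}$. Because
$\Omega_K$ is small, \eqref{eq:basic} gives $\lVert PZP\rVert\le1$. Thus
$\lVert BP\rVert\le1$ and
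$\lVert PG\rVert^2=\lVert PG^2P\rVert\le\theta^{-2}$, whence
\[
 \lVert(I-K)BPG\rVert\le\theta^{-1}.
\]
Outside the exceptional set we have
$\lVert(I-K)V_\psi(I-P)\rVert\le\Lambda^{-3/2}$. Together with
$\lVert T\rVert\le\Lambda$, this gives
\[
 \lVert(I-K)B(I-P)G\rVert\le\Lambda^{1/2}\Lambda^{-3/2}\le\theta^{-1}.
\]
The claim follows by adding these two bounds.

For any vector $f$, write
$T'^{1/2}f=GB^\dagger KBf+GB^\dagger(I-K)Bf$. Then
\[
 \lVert T'^{1/2}f\rVert\le\lVert KBf\rVert+\frac2\theta\lVert Bf\rVert.
\]
Square this using $(x+y)^2\le(1+\nu^{-1})x^2+(1+\nu)y^2$. Since
$4(1+\nu)/\theta^2\le1/(\nu g^2)$, we obtain \eqref{eq:cutoff}.
\end{proof}

\subsection{The localization inequality}

\begin{theorem}[Operator-norm localization]
\label{thm:localization}
Let $C,k\ge1$ be integers, and set
\begin{equation}
 b=\bigl\lceil(\log(15\Lambda))^{1/k}\bigr\rceil,\qquad
 \nu=2^kCb\binom{C+k}{k}.
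 \label{eq:nu}
\end{equation}
Let $\psi$ be a $\Lambda^{-2(k+1)}$-spread vector family with
$|\Omega|\le\Lambda^C$. Then every $T\ge0$ on
$\mathbb C^\Omega\otimes\mathcal K\otimes\cE^{\otimes\nu}$ satisfies
\[
 \lVert\Phi_\psi^\nu(T)\rVert\le(5\nu)^4\loc{T}.
\]
\end{theorem}

\begin{proof}
For $0\le i\le k$ and $0\le l\le C$, put $n_{i,l}=2^iCb\binom{l+i}{i}$. These
numbers lie between $Cb$ and $\nu=n_{k,C}$, and
\begin{equation}
 n_{i+1,l}=2\sum_{a=0}^{l}n_{i,a}.
 \label{eq:pascal}
\end{equation}
Define
\[
 \gamma_0=\Lambda,\qquad \gamma_{i+1}=5\nu^2(15\gamma_i)^{1/(2b)}.
\]
We prove the following statement by induction on $i$.

\smallskip
\noindent$(\mathrm L_i)$\quad For every $l\le C$, every
$\Lambda^{-2(i+1)}$-spread vector family with $|\Omega|\le\Lambda^l$, every
auxiliary space, and every $T\ge0$,
\[
 \lVert\Phi_\psi^{n_{i,l}}(T)\rVert\le\gamma_i\loc{T}.
\]

Statement $(\mathrm L_0)$ follows from \eqref{eq:basic}. Assume $(\mathrm L_i)$
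with $i<k$. Let $\psi$ be $\Lambda^{-2(i+2)}$-spread with $|\Omega|\le\Lambda^l$.
If $l=0$, $T=0$, or $\gamma_{i+1}\ge\Lambda$, the desired bound again follows from
\eqref{eq:basic}. Otherwise normalize $\loc{T}=1$ and put
\[
 \gamma=\gamma_i,\qquad g=(15\gamma)^{1/(2b)},\qquad \theta=4\nu g,\qquad
 z=g^{-2Cb}=(15\gamma)^{-C}.
\]
Note that $\theta\le\gamma_{i+1}<\Lambda$.

\emph{Step 1: the truncated sequence.}
Let $T_0=T$. Obtain $T_{r+1}$ from $\Phi_\psi(T_r)$ by setting all eigenvalues
below $\theta$ to zero. By induction on $r$,
\begin{equation}
 \loc{T_r}\le1,\qquad \Phi_\psi^r(T)\le T_r+r\theta I.
 \label{eq:sequence}
\end{equation}
Hence Lemma~\ref{lem:cutoff} applies at every step. For $0\le a\le l-1$, define
\[
 r_a=2\sum_{a'=0}^{a}n_{i,a'},\qquad
 x_a=\max\{\lVert T_{r_a}\rVert_U:U\text{ small},\ |U|\le\Lambda^a\}.
\]
For each nonempty small $U$, Lemma~\ref{lem:filter} provides a gentle $K=K_U$ such
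that $(K\psi_j)_{j\in U}$ is $\Lambda^{-2(i+1)}$-spread. The sequence $(T_r)$ does
not depend on $U$.

\emph{Step 2: singletons.}
For $U=\{j\}$, the spread condition says
\[
 \lVert K\psi_j\rVert^2=F(K\rho_jK,K\rho_jK)\le\Lambda^{-2}.
\]
Since $\nu\ge2$ and $g\le\Lambda/2$, inequality \eqref{eq:cutoff} yields
\[
 \lVert T_{r+1}\rVert_U
 \le\Bigl(\frac2{\Lambda^2}+\frac1{\nu g^2}\Bigr)\lVert T_r\rVert_U
 \le g^{-2}\lVert T_r\rVert_U.
\]
Thus $x_0\le g^{-2r_0}\le z$.

\emph{Step 3: larger sets.}
Let $1\le a\le l-1$, and let $U$ be nonempty and small with $|U|\le\Lambda^a$.
Write $m=n_{i,a}$ and $K=K_U$. Iterating \eqref{eq:cutoff} gives
\[
 T_{r_a}\le
 \Bigl[\Bigl(1+\frac1\nu\Bigr)\Phi_{K\psi}+\frac1{\nu g^2}\Phi_\psi\Bigr]^{2m}
 (T_{r_{a-1}}).
\]
Expand the right-hand side into words of length $2m$ in the two maps. Since
$2m\le\nu$, the coefficients sum to at most $(1+2/\nu)^{2m}\le e^2$.

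Suppose a word contains fewer than $m$ letters $\Phi_{K\psi}$. It then contains more
than $m\ge Cb$ letters $\Phi_\psi$. The coefficients of all such words sum to at
most $e^2g^{-2m}\le e^2z$. By \eqref{eq:basic} and \eqref{eq:sequence}, each
resulting operator has norm at most one on $U$.

Suppose instead that a word contains at least $m$ letters $\Phi_{K\psi}$. Its
letters act on different factors $\cE$, so we may apply $m$ of these last. The
other letters increase no local norm. Restrict the labels to $U$ and apply
$(\mathrm L_i)$ to $(K\psi_j)_{j\in U}$, placing the unused factors in the
auxiliary space. A set that is small relative to $U$ has at most $\Lambda^{a-1}$
elements and is also small in $\Omega$. The resulting operator therefore has norm
at most $\gamma x_{a-1}$ on $U$.

Together these cases give $x_a\le e^2(\gamma x_{a-1}+z)$. Since $2e^2<15$ and
$\gamma\ge1$, it follows that $x_a\le(15\gamma)^az$.

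\emph{Step 4: the whole family.}
Every small set has at most $\Lambda^{l-1}$ elements. Hence
$\loc{T_{r_{l-1}}}=x_{l-1}\le1/\gamma$. Apply $(\mathrm L_i)$ to $\psi$ itself and
use \eqref{eq:sequence}:
\[
 \lVert\Phi_\psi^{\,r_{l-1}+n_{i,l}}(T)\rVert
 \le\gamma\loc{T_{r_{l-1}}}+r_{l-1}\theta
 \le1+4\nu^2g\le\gamma_{i+1}.
\]
By \eqref{eq:pascal}, $r_{l-1}+n_{i,l}\le n_{i+1,l}$. Further applications of
$\Phi_\psi$ do not increase the norm, so $(\mathrm L_{i+1})$ holds.

It remains to bound $\gamma_k$. The numbers $\ell_i=\log(15\gamma_i)$ satisfy
$\ell_{i+1}=\log(75\nu^2)+\ell_i/(2b)$ and $\ell_0\le b^k$. Thus
$\ell_k\le2\log(75\nu^2)+1/2$, which gives
$\gamma_k\le375\sqrt e\,\nu^4\le(5\nu)^4$.
\end{proof}

\subsection{From localization to a measurement}

\begin{lemma}[List measurement]
\label{lem:list}
Suppose $\lVert\Phi_\psi^\nu(T)\rVert\le\gamma\loc{T}$ for all $T\ge0$ on
$\mathbb C^\Omega\otimes\cE^{\otimes\nu}$. Then there is a POVM $(E_U)$ on
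$\cH^{\otimes\nu}$, indexed by the small sets, such that
\[
 \sum_{U\ni j}\Tr E_U\rho_j^{\otimes\nu}\ge\frac1{4\gamma}
 \qquad\text{whenever }\lVert\psi_j\rVert^{2\nu}\ge\frac12.
\]
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to prove the bound on average under a given
prior $p$ on these labels. Put
\[
 \Psi=\sum_j\sqrt{p_j}\,\ket j\otimes\psi_j^{\otimes\nu},\qquad
 \omega=\Tr_{\cH^{\otimes\nu}}\ket\Psi\bra\Psi.
\]
Then $\Tr\omega\ge1/2$, and
$\Tr\omega T\le\lVert\Phi_\psi^\nu(T)\rVert\le\gamma\loc{T}$ for all $T\ge0$.

Let $\mathcal C$ be the compact convex set of states
$\sigma=\sum_{U\text{ small}}\sigma_U$ with $0\le\sigma_U=P_U\sigma_UP_U$. We have
$\loc{T}=\max_{\sigma\in\mathcal C}\Tr\sigma T$. A second application of the
minimax theorem, with $T$ ranging over states, gives $\sigma\in\mathcal C$ with
$\omega\le\gamma\sigma$. Consequently,
\[
 F(\omega,\sigma)\ge F(\omega,\omega/\gamma)\ge\frac1{2\sqrt\gamma}.
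\]
Purify $\sigma$ as $\Xi=\sum_U\Xi_U\otimes\ket U$, where $\Xi_U$ purifies
$\sigma_U$ in a sufficiently large space. By Uhlmann's theorem \cite{Uhlmann},
some isometry $W$ from $\cH^{\otimes\nu}$ into the purifying system satisfies
$|\langle\Xi,W\Psi\rangle|=F(\omega,\sigma)$. The projector
$\sum_UP_U\otimes\ket U\bra U$ fixes $\Xi$, so its expectation in $W\Psi$ is at
least $1/(4\gamma)$. This expectation is the required average for the POVM
$E_U=W^\dagger(I\otimes\ket U\bra U)W$.
\end{proof}

\section{Prediction for Arbitrary Finite Families}
\label{sec:prediction}

We return to normalized states $\rho_1,\dots,\rho_M$ and drop the spread
assumption. The procedure keeps a list of candidates. Either the mean of the list
already predicts the true state well, or the list can be shortened while keeping
the true label. The observer need not know which case holds, because the final
prediction averages the means of all the lists.

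\subsection{A predictive state that nearly dominates the true state}

\begin{theorem}[Approximate domination]
\label{thm:domination}
There is an absolute constant $c_0$ with the following property. Let $M$ be large,
$N^{-1/2}\le\eps\le1$, and $e^{-N^{1/4}}\le w\le1/2$. For any $M$ states, some
procedure uses at most
\begin{equation}
 \frac{\log(1/w)}{w}\exp\Bigl(c_0\sqrt{\log N\cdot\log(2/\eps)}\Bigr)
 \label{eq:copies}
\end{equation}
copies and satisfies, for every true label $j$:
\begin{enumerate}
\item $\rho_j\le M^2\hat\sigma$ at every outcome;
\item $\Tr(\rho_j-M^\eps\hat\sigma)_+\le w$ with probability at least $1-w$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Parameters.} Set
\[
 k=\Bigl\lceil\sqrt{\log N/\log(2/\eps)}\Bigr\rceil,\qquad
 \Lambda=\bigl\lfloor M^{\eps/(4k+10)}\bigr\rfloor,\qquad
 C=\lceil N/\log\Lambda\rceil.
\]
Take $\nu$ from \eqref{eq:nu}, and put
\[
 \gamma=(5\nu)^4,\quad \lambda=\Lambda^{4k+9},\quad
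 t=\Bigl\lceil\frac2w\log(8\nu\sqrt\gamma)\Bigr\rceil,\quad
 s=\bigl\lceil16\gamma\log(2C/w)\bigr\rceil.
\]
For large $M$ we have $\log\Lambda\ge\eps N/(15k)\ge N^{1/3}$ and
$C\le16k/\eps$. Using $\binom{C+k}{k}\le(e(C+k)/k)^k$, we find
\begin{equation}
 \log\nu=O\Bigl(k\log\frac2\eps+\frac{\log N}{k}\Bigr)
 =O\Bigl(\sqrt{\log N\cdot\log(2/\eps)}\Bigr).
 \label{eq:lognu}
\end{equation}
In particular, $C\le\nu\le N^{O(1)}$, while $\log t$ and $\log s$ are
$O(N^{1/4})$. Hence, for large $M$,
\begin{equation}
 \max\{t,\ 2s+2,\ 2C+1,\ 8\nu\sqrt\gamma\}\le\sqrt\Lambda.
 \label{eq:room}
\end{equation}

\emph{One round.} For a nonempty list $\Omega\subseteq\{1,\dots,M\}$, put
$\mu_\Omega=|\Omega|^{-1}\sum_{j\in\Omega}\rho_j$. Call $j\in\Omega$
\emph{uncovered} if $\Tr(\rho_j-\lambda\mu_\Omega)_+>w$. Suppose
$|\Omega|\ge\Lambda$. We construct a measurement on $s\nu t$ copies whose outcome is
a list $\Omega'\subseteq\Omega$ such that
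\begin{equation}
 |\Omega'|\le|\Omega|/\sqrt\Lambda,\qquad
 \mathbb P_j[j\notin\Omega']\le\frac w{2C}\quad\text{for every uncovered }j.
 \label{eq:round}
\end{equation}

Treat a block of $t$ copies as one system. Let $\psi_j$ purify
$\rho_j^{\otimes t}$, and let $\mu$ be the mean of $(\psi_j)_{j\in\Omega}$. For an
uncovered $j$, the support projector $Q_j$ of $(\rho_j-\lambda\mu_\Omega)_+$
satisfies $\Tr Q_j\rho_j>w$ and $\Tr Q_j\mu_\Omega\le1/\lambda$. Every one-copy
marginal of $\mu$ equals $\mu_\Omega$. The projector
$\Pi_j=I-(I-Q_j)^{\otimes t}$ therefore satisfies
\[
 \lVert(I-\Pi_j)\psi_j\rVert\le e^{-wt/2},\qquad \Tr\Pi_j\mu\le t/\lambda.
\]
Set $\Pi_j=0$ for the other labels. Let
$\tilde\rho_j=\Pi_j\rho_j^{\otimes t}\Pi_j$ and
$\tau=|\Omega|^{-1}\sum_{j\in\Omega}\tilde\rho_j$. By Cauchy--Schwarz,
\[
 F(\tilde\rho_j,\mu)=\lVert\tilde\rho_j^{1/2}\Pi_j\mu^{1/2}\rVert_1
 \le\sqrt{t/\lambda}\le\Lambda^{-2k-4}.
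\]
Apply Lemma~\ref{lem:filter} to $\psi$ and $\tau$, obtaining $K$. By
\eqref{eq:filter}, the vector family $\zeta_j=K\Pi_j\psi_j$ is
$\Lambda^{-2(k+1)}$-spread. Theorem~\ref{thm:localization} and
Lemma~\ref{lem:list} give a POVM $(E_U)$ on $\nu$ blocks for this family.

Let $j$ be uncovered and outside the exceptional set $\Omega_K$ of $K$ for $\psi$.
By the choice of $t$ and \eqref{eq:room},
\[
 \lVert\zeta_j^{\otimes\nu}-\psi_j^{\otimes\nu}\rVert
 \le\nu\bigl(e^{-wt/2}+\Lambda^{-3/2}\bigr)\le\frac1{4\sqrt\gamma}.
\]
In particular, $\lVert\zeta_j\rVert^{2\nu}\ge1/2$. Writing
$E(j)=\sum_{U\ni j}E_U$, we obtain
\[
 \lVert E(j)^{1/2}\psi_j^{\otimes\nu}\rVert
 \ge\frac1{2\sqrt\gamma}-\frac1{4\sqrt\gamma}.
\]
On the actual copies, the outcome thus contains $j$ with probability at least
$1/(16\gamma)$. Repeat the measurement $s$ times on fresh copies. Let $\Omega'$ be
the union of $\Omega_K$ and the $s$ outcomes. Then
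$|\Omega'|\le2(s+1)|\Omega|/\Lambda$, and an uncovered true label is lost with
probability at most $e^{-s/(16\gamma)}$. This proves \eqref{eq:round}.

\emph{The predictor.} Start from $\Omega_0=\{1,\dots,M\}$ and perform rounds on
fresh copies until the list has fewer than $\Lambda$ elements. Since
$M\le\Lambda^C$, there are at most $2C$ rounds. Let $\hat\sigma$ be the uniform
average of $\mu_\Omega$ over all nonempty lists encountered, including $\Omega_0$
and, if nonempty, the last list. By \eqref{eq:room}, each of these means satisfies
$\mu_\Omega\le\Lambda\hat\sigma$. Thus
$\rho_j\le M\mu_{\Omega_0}\le M^2\hat\sigma$, which is the first assertion.

With probability at least $1-w$, no round loses the true label $j$ while it is
uncovered. A list with fewer than $\Lambda$ elements has no uncovered label, because
$\rho_j\le|\Omega|\mu_\Omega$ for $j\in\Omega$. On this event, therefore, some list
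$\Omega$ contains $j$ without $j$ being uncovered. Since
$\lambda\mu_\Omega\le\Lambda^{4k+10}\hat\sigma\le M^\eps\hat\sigma$ and
$A\mapsto\Tr A_+$ is monotone, the second assertion follows.

The procedure uses at most $2Cs\nu t\le\nu^{O(1)}w^{-1}\log(1/w)$ copies.
Equation \eqref{eq:lognu} gives \eqref{eq:copies}.
\end{proof}

\subsection{Worst-case risk and accessible information}

\begin{theorem}[Prediction from few copies]
\label{thm:main}
There is an absolute constant $c_1$ such that, for large $M$ and
$(\log M)^{-1/3}\le\eps\le1$,
\begin{equation}
 n\ge\exp\Bigl(c_1\sqrt{\log\log M\cdot\log(2/\eps)}\Bigr)
 \label{eq:main}
\end{equation}
implies $R_n^*(M)\le\eps\log M$. More precisely, every family of $M$ states has an
$n$-copy procedure with $\E_jD(\rho_j\Vert\hat\sigma)\le\eps\log M$ for all $j$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:domination} with both parameters equal to
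$\eps'=\eps/10$. For large $M$ they lie in the permitted ranges. Since
$\log(1/\eps')=O(\sqrt{\log N\cdot\log(2/\eps)})$, the number of copies is at most
$n$ for a suitable $c_1$.

When the second conclusion of that theorem holds, use Lemma~\ref{lem:loss} with
$y=L=\eps'N$, $L_1=2N$, $w=\eps'$, and $h\le1$. The loss is then at most
$6\eps'N+8$. On the complementary event, of probability at most $\eps'$, it is at
most $2N$. The risk is at most $8\eps'N+8\le\eps N$.
\end{proof}

For a prior $p$, let $\chi(p)=S(\sum_jp_j\rho_j)-\sum_jp_jS(\rho_j)$ be the one-copy
Holevo information.

\begin{corollary}[Few copies undo locking]
\label{cor:locking}
Let $X$ be the outcome of the measurement in Theorem~\ref{thm:main}, and let $A$ be
an unmeasured copy. For every prior $p$ on the label $J$,
\[
 I(J;A\mid X)\le\eps\log M,\qquad I(J;X)\ge\chi(p)-\eps\log M.
\]
\end{corollary}

\begin{proof}
Let $\bar\rho_X=\E[\rho_J\mid X]$. The posterior-mean identity
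\cite{TanakaKomaki} reads
\[
 \E D(\rho_J\Vert\hat\sigma)
 =\E D(\rho_J\Vert\bar\rho_X)+\E D(\bar\rho_X\Vert\hat\sigma).
\]
The first term on the right is $I(J;A\mid X)$, which proves the first bound. The
second follows from $\chi(p)=I(J;A)\le I(J;X)+I(J;A\mid X)$.
\end{proof}

\begin{remark}[Several future copies]
Theorem~\ref{thm:main} is independent of dimension, so it applies to the states
$\rho_j^{\otimes m}$. With $n$ as in \eqref{eq:main}, measuring $mn$ copies predicts
$m$ further copies jointly with total risk at most $\eps\log M$.
\end{remark}

\subsection{Many-body models}

\begin{corollary}[Vanishing loss per qubit]
\label{cor:manybody}
Fix $a\ge0$. Let $\mathcal F$ be a set of $q$-qubit states having a $q^{-2}$-net in
trace norm with at most $\exp(q\log^aq)$ elements. If $q$ is sufficiently large in
terms of $a$, some procedure on $\exp(O_a(\sqrt{\log q\log\log q}))$ copies has
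risk at most $q/\log q$ for every $\rho\in\mathcal F$.
\end{corollary}

\begin{proof}
Repeat net points if necessary so that $M=\lfloor\exp(q\log^aq)\rfloor$. Apply
Theorem~\ref{thm:main} to the net with $\eps=(\log q)^{-a-2}$. The number $n$ of
copies has the stated order, so $n\le q$. Announce
$\sigma=(\hat\sigma+2^{-q}I)/2$. This raises the risk at a net point by at most
$\log2$ and ensures $0\le-\log\sigma\le(q+1)I$.

Replace a net point by a state within distance $q^{-2}$. For each outcome, the loss
changes by $O(1)$, by the last bound and Fannes' continuity inequality for the
entropy. The outcome distribution changes by at most $nq^{-2}$ in total variation,
and the loss is at most $q+1$. The risk is therefore at most $q/\log^2q+O(1)$.
\end{proof}

The hypothesis holds for states prepared from $\ket0^{\otimes q}$ by
$q\,\mathrm{polylog}(q)$ two-qubit gates or channels, with unknown positions and any
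depth. Indeed, $O(\log q)$ bits specify the position of a gate and its entries to
accuracy $q^{-4}$. In contrast, learning such states to constant accuracy in trace
distance takes a number of copies nearly linear in the gate count \cite{ZLKQHC}.

\subsection{A subquadratic bound at every sample size}

Mixing the estimate of Lemma~\ref{lem:hellinger} with the uniform mixture gives
risk $O(N(N+\log n)/n)$, as in the last case of the next proof. The second factor
$N$ comes from likelihood ratios as large as $M$. Theorem~\ref{thm:domination}
suppresses these ratios at a much lower cost.

\begin{theorem}[Subquadratic dependence on $\log M$]
\label{thm:subquadratic}
There is an absolute constant $\beta>0$ such that, for large $M$ and all $n\ge2$,
\[
 R_n^*(M)=O\Bigl(\frac{(\log M)^{2-\beta}\log n}{n}\Bigr).
\]
\end{theorem}

\begin{proof}
Take $\beta=\min\{1/4,1/(8c_0^2)\}$ and $\eps=N^{-\beta}$. For large $M$, the
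exponential factor in \eqref{eq:copies} is at most $\sqrt N$. If $n\le N^{2/3}$, the
claim follows from $R_n^*(M)\le N$.

Suppose $N^{2/3}<n\le e^{N^{1/4}}$, and set $w=2\sqrt N\log n/n$. Then
$1/n\le w\le1/2$, and Theorem~\ref{thm:domination} produces $\hat\sigma$ from at most
$n/2$ copies. Apply Lemma~\ref{lem:hellinger} to the remaining copies, and announce
\begin{equation}
 \sigma=(1-1/n)\rho_{\hat\jmath}+\hat\sigma/n.
 \label{eq:mix}
\end{equation}
Operator monotonicity gives $\sqrt\sigma\ge(1-1/n)\sqrt{\rho_{\hat\jmath}}$, so
$\E_jh(\rho_j,\sigma)\le3N/n$. Except on an event of probability at most $w$,
Lemma~\ref{lem:loss} applies with
\[
 L=N^{1-\beta}+\log n,\qquad L_1=2N+\log n,\qquad y=L+\log n.
\]
On the exceptional event the loss is at most $L_1$. The risk is therefore
\[
 O\Bigl(\frac{N(N^{1-\beta}+\log n)}n+wN\Bigr)
 =O\Bigl(\frac{N^{2-\beta}\log n}{n}\Bigr).
\]

Finally, suppose $n>e^{N^{1/4}}$. Use \eqref{eq:mix} with
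$\hat\sigma=M^{-1}\sum_j\rho_j$. Lemma~\ref{lem:loss}, with $L=L_1=N+\log n$,
$y=L+\log n$, and $w=1/n$, gives risk $O(N(N+\log n)/n)$. In this range that is
$O(N^{7/4}\log n/n)$.
\end{proof}

\subsection{A lower bound from the Haar model}

The classical rate $\log M/n$ cannot hold in general. We use the following result of
\cite{HDW}: for Haar-distributed pure states in dimension $d$, the minimum Bayes risk
over all $n$-copy procedures is
\begin{equation}
 \log(n+d)-\frac{n+1}{n+d}\log(n+1).
 \label{eq:haar}
\end{equation}

\begin{proposition}[A necessary logarithm]
\label{prop:lower}
If $n\ge1$ and $M\ge16^{n+1}$, then
\[
 R_n^*(M)\ge\frac{\log M\cdot\log(n+1)}{12(n+1)}.
\]
\end{proposition}

\begin{proof}
Take $d=n+2$, so that \eqref{eq:haar} is at least $\frac12\log(n+1)$. For a prior on
pure states, the Bayes risk of a procedure depends only on
$\E\rho^{\otimes(n+1)}$. This state is supported on a symmetric subspace of dimension
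$\binom{2n+2}{n+1}\le4^{n+1}$. By Carath\'eodory's theorem, some prior on at most
$16^{n+1}$ pure states has the same moment as the Haar prior.

Take the tensor product of $r=\lfloor N/((n+1)\log16)\rfloor$ independent states from
this prior. There are at most $M$ such products. Let $J_1,\dots,J_r$ be the labels,
$A_1,\dots,A_r$ the factors of the unmeasured copy, and $X$ the outcome of any
$n$-copy measurement. Its Bayes risk is at least
\[
 S(A_1\cdots A_r\mid X)=\sum_{i=1}^rS(A_i\mid XA_{<i})
 \ge\sum_{i=1}^rS(A_i\mid XJ_{<i}).
\]
The inequality is data processing, since $A_{<i}$ can be prepared from $J_{<i}$.
Given $J_{<i}$, the other observed factors form an ancilla independent of $J_i$.
Thus $X$ is the outcome of a measurement on $n$ copies of factor $i$, and each
summand is at least \eqref{eq:haar}. Finally,
$r\ge N/(2(n+1)\log16)$ and $4\log16<12$.
\end{proof}

\section{Discussion}
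\label{sec:discussion}

For large $M$, every family of $M$ quantum states can be predicted to relative
entropy $o(\log M)$ from $(\log M)^{o(1)}$ copies. The result needs no symmetry,
purity, separation, or bound on the finite dimension. In place of a formula for the
posterior, it uses a dichotomy: a candidate is either predicted by the mean of the
current list, or retained with high probability in a much shorter list.

We have not determined the optimal number of copies. For fixed $\eps$, our upper
bound is $\exp(O_\eps(\sqrt{\log\log M}))$. Proposition~\ref{prop:lower} requires
only order $\eps^{-1}\log(1/\eps)$ copies for small $\eps$ as $M\to\infty$. We do not
know whether a number independent of $M$ suffices, or whether
$R_n^*(M)=O(\log M\log n/n)$. The square root in our exponent comes from balancing
two costs in Theorem~\ref{thm:localization}. A recursion of depth $k$ starts from a
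factor $(\log M)^{1/k}$ and multiplies the number of copies by $(2/\eps)^{O(k)}$.

The true state must belong to the given family, or lie close to it as in
Corollary~\ref{cor:manybody}. Competing with the best of $M$ candidates for an
arbitrary true state would need a further idea, because the induction counts the
possible true states. The measurements are obtained from the minimax theorem and
Uhlmann's theorem, and the bounds concern copies only, not running time.

\end{document}
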